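\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cut}{\mathrm{cut}}
\newcommand{\eval}{\mathrm{eval}}

\title{Deterministic Envy-Free Cake-Cutting\\ without Bayesian Manipulations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Deterministic cake-cutting mechanisms cannot be both strategy-proof and proportional, already for two agents. We show that exact fairness and exact incentives are compatible when agents are uncertain about each other and are questioned in private. Take $n\ge3$ agents and any independent prior under which each agent's value for the left half of the cake has a continuous distribution. We construct a \emph{deterministic} Robertson--Webb mechanism that asks a \emph{bounded} number of queries, always divides the whole cake \emph{without envy}, and is \emph{Bayesian incentive compatible}, even against adaptive lies. The same holds for $n=2$ if that value is still continuously distributed given the agent's halving point. The query bound depends on the prior, and is polynomial in $n$ and in a bound on the densities of these values.

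For identically distributed agents who value every interval, the designer need not know the prior. For $n=4$ and each $n\ge6$, a single finite deterministic mechanism is envy-free, proportional and Bayesian incentive compatible under every common prior that makes the agents' first cuts continuously distributed. It allocates the whole cake if $n$ is composite, and discards at most $3/(n-1)!$ of each agent's value if $n$ is prime.
\end{abstract}

\section{Introduction}

A cake-cutting mechanism can only be fair with respect to the answers it receives, so it matters whether agents have a reason to answer honestly. For deterministic mechanisms the known results are discouraging. A strategy-proof mechanism that works through cuts and evaluations must leave some agent with nothing \citep{bm15}. Even if two agents can report their entire valuations, no strategy-proof mechanism gives each of them half of the cake \citep{bst23}.

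\citet{osh22} observed that these results rely on manipulators who know a great deal about their opponents. They studied agents who compare only best and worst cases, and showed that the proportional \emph{leftmost leaves} mechanism is not obviously manipulable. They also showed that incentives depend on what the course of play reveals: leftmost leaves and the moving knife produce the same allocations, but only the second has an obvious manipulation. Their guarantee does not, however, cover an agent who weighs the possible cases by their probabilities. Such an agent can profit from lying in leftmost leaves.

In this paper we remove these manipulations as well, and we strengthen proportionality to envy-freeness. Our main result (Theorem~\ref{thm:main}) applies to independent priors that satisfy a continuity condition. It gives a deterministic mechanism, with a bounded number of queries, that always returns an exactly envy-free division of the whole cake. Truth-telling exactly maximizes the expected utility of every type, provided that agents see only their own queries. The mechanism sometimes has to run a manipulable procedure. It cancels the resulting incentives by \emph{rehearsing} that procedure against fictitious opponents and charging the agent for what he obtains in the rehearsal.

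An attraction of the approach of Ortega and Segal-Halevi is that it needs no prior. Our second result (Theorem~\ref{thm:free}) recovers this feature for identically distributed agents with strictly positive valuations, when $n=4$ or $n\ge6$. It gives one finite deterministic envy-free mechanism that is incentive compatible for all common priors with continuously distributed first cuts. For prime $n$, it leaves a very small part of the cake unallocated.

\section{Related Literature}

Bounded envy-free mechanisms for any number of agents were first found by \citet{am16}, and \citet{aziz26} has given one with $O(n^7\log n)$ queries. We use such a mechanism as a black box. \citet{klp13} show that no bounded envy-free mechanism is strategy-proof. Three responses to this and the impossibilities above are relevant here.

The first is to randomize. \citet{mt10} and \citet{clpp13} assign at random the pieces of a partition that everyone regards as equal. This is truthful in expectation, but assumes access to such a partition. \citet{bm15} give a version that uses queries and is approximately fair.

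The second is to consider cautious or boundedly rational agents. This includes maximin strategy-proofness \citep{bjk06}, not-obvious manipulability \citep{tm20,osh22}, and risk-averse truthfulness \citep{bst23,hst25}. These notions allow lies that are profitable on average.

The third is Bayesian incentive compatibility. The closest result we know is due to \citet{gptv24}. They give a deterministic direct-revelation cake-cutting mechanism that is proportional and Bayesian incentive compatible under priors satisfying a neutrality condition. Theorem~\ref{thm:main} obtains envy-freeness, needs no symmetry of the prior, and uses a bounded number of queries. For indivisible goods with random values, \citet{hpz26} obtain Bayesian incentive compatibility and envy-freeness with high probability. \citet{ab19} relate envy-freeness to approximate incentive compatibility in large markets.

Several of our tools are known. The fractional allocation in Section~\ref{sec:proof} is the weighted-score wagering rule of \citet{lambert08} with the score of \citet{brier50}. Its use in fair division follows \citet{fwvp24}. Our rounding lemma is a vertex argument in the style of \citet{bf81}, and our balancing step adapts \citet{agv79}. Sampling fictitious types from the prior is a standard device in Bayesian mechanism design \citep{hl10}. The idea that atomless private information can replace a mechanism's coins is due, in its general form, to \citet{chls19}. Their theorem concerns direct mechanisms and places no limit on communication, so we give our own construction. Further credits appear in Section~\ref{sec:free}.

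\section{Model}

\subsection{Outcomes, agents and types}

The cake is $[0,1]$, and a \emph{piece} is a finite union of intervals. There are $n\ge2$ agents, indexed modulo $n$. The \emph{type} $u_i$ of agent $i$ is a non-atomic probability measure on the cake, so endpoints of intervals can be ignored. A type is \emph{hungry} if every interval of positive length has positive value. For a bounded measurable function $z$ we write $u(z)=\int z\,du$.

An \emph{allocation} is a partition of the cake into pieces $X_1,\dots,X_n$. Only in Section~\ref{sec:free}, and only for prime $n$, do we allow some cake to be discarded. An allocation is \emph{envy-free} if $u_i(X_i)\ge u_i(X_j)$ for all $i,j$, and \emph{proportional} if $u_i(X_i)\ge1/n$ for all $i$. A \emph{fractional allocation} is a list of non-negative step functions that sum to $1$.

\subsection{Queries and mechanisms}

A Robertson--Webb mechanism \citep{rw98} asks two kinds of queries. The query $\eval(i;x,y)$ asks for $u_i([x,y])$. The query $\cut(i;x,\alpha)$ asks for the smallest $y\ge x$ with $u_i([x,y])=\alpha$. We let the mechanism name arbitrary points, as in \citet{bst23}, whereas \citet{osh22} allow only earlier cut points. Computation is free, and all maps are Borel measurable.

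All our mechanisms are deterministic: each query, and the final allocation, is a function of the earlier answers. A mechanism is \emph{finite} if it stops on every profile of types. It is \emph{bounded} if the numbers of queries and of cuts have a bound that does not depend on the profile. It is envy-free if its output is envy-free on every profile.

We fix a bounded envy-free mechanism $P$, and a bound $Q$ on its numbers of queries and cuts. For $n\ge3$ we may take the mechanism of \citet{aziz26}. It is deterministic, divides the whole cake without envy for arbitrary non-atomic types, and gives $Q=O(n^7\log n)$. For $n=2$ we take leftmost leaves: both agents report their halving points $m_i=\cut(i;0,1/2)$, the agent with the smaller one takes the cake up to that point, and the other takes the rest.

\subsection{Manipulations}

A \emph{strategy} $\sigma$ of agent $i$ assigns an answer to each finite sequence of queries addressed to him. As usual, answers must be consistent: along each sequence they must be the answers of some type. Pretending to be a fixed type is a strategy, and we identify a type with its truthful strategy. A general strategy can also adapt to what the queries reveal about the opponents. It cannot depend on the opponents' answers directly, since we assume that agents are \emph{questioned in private}.

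A \emph{prior} is a product $\mu=\mu_1\times\dots\times\mu_n$ of distributions over types. We write $\E_{-i}$ for expectation over the types $u_{-i}$ of the opponents of $i$, who answer truthfully. A mechanism $M$ is \emph{Bayesian incentive compatible} (BIC) for $\mu$ if
\[
\E_{-i}\,u\bigl(M_i(\sigma,u_{-i})\bigr)\ \le\ \E_{-i}\,u\bigl(M_i(u,u_{-i})\bigr)
\]
for every agent $i$, every strategy $\sigma$ and every type $u$, including types outside the support of $\mu_i$.

\section{Results}

We begin with an example showing that leftmost leaves is not BIC. Let agent 1 value the cake uniformly, and let the halving point of agent 2 be uniform on $[0,1]$. By reporting $m$, agent 1 expects
\[
m(1-m)+\int_0^m(1-y)\,dy=2m-\tfrac32m^2 .
\]
The truth gives him $5/8$, whereas reporting $2/3$ gives him $2/3$.

We now outline the \textbf{rehearsal mechanism}, which is defined in full in Section~\ref{sec:proof}.
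\begin{itemize}
\item Each agent $j$ reports his value $a_j=u_j([0,1/2])$ for the left half of the cake. These values determine a fractional allocation that rewards honest reports. If they are far enough apart, every agent strictly prefers his own share, and the fractional allocation can be rounded without creating envy.
\item If two values are very close, which is rare, the mechanism runs $P$ instead.
\item If all values are well separated, one agent first plays $P$ against fictitious opponents. A small multiple of the piece he wins there is subtracted from his fractional share. He cannot tell this rehearsal from a real run of $P$, and the multiple is chosen so that the two cancel in expectation.
\item All choices that would normally require a coin are read from the fine digits of the values $a_j$.
\end{itemize}

Call a prior \emph{continuous} if each $a_j$ has an atomless distribution. When $n=2$, we require in addition that the conditional distribution of $a_j$ given $m_j$ is almost surely atomless. This holds, for example, if $(a_j,m_j)$ has a joint density.

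\begin{theorem}\label{thm:main}
For every $n\ge2$ and every continuous independent prior $\mu$, there is a deterministic, bounded, envy-free mechanism that allocates the whole cake and is BIC for $\mu$. The bound depends on $n$ and $\mu$. If every $a_j$ has a density bounded by $\Lambda$, it is polynomial in $n$ and $\Lambda$.
\end{theorem}

Three remarks precede the proof.

First, the prior is used only for incentives. Envy-freeness and the query bound hold on every profile, even if the prior is wrong. Since answers are consistent, a truthful agent envies nobody whatever the others do.

Second, the rehearsal reverses the comparison between the moving knife and leftmost leaves in \citet{osh22}. There, revealing information during play creates a manipulation. Here, withholding the information of whether the play is real removes all manipulations of an arbitrary mechanism $P$.

Third, truth-telling is optimal but is not the only optimal strategy. The proof shows that expected utility depends only on the rounded value of the first answer. Other answers affect whether the agent is protected from envy, but not his expected utility.

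\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

\paragraph{Two scales.}
Let $\omega(r)=\max_j\sup_y\Pr(|a_j-y|\le r)$. The distributions are atomless, so $\omega(r)\to0$ as $r\to0$. Choose $\rho\in(0,1]$, and then $\delta\le\rho/2$ with $1/\delta$ an integer, such that
\begin{equation}\label{eq:scales}
\omega(2\rho)\le\frac1{4n^2},\qquad \omega(2\delta)\le\frac{\rho^2}{24n^4}.
\end{equation}
Let $C=\{\delta/2,3\delta/2,\dots,1-\delta/2\}$, and let $c_j$ be the point of $C$ nearest to $a_j$, with ties broken downwards. The vector $c=(c_1,\dots,c_n)$ is \emph{crowded} if two of its coordinates differ by less than $2\delta$. It is \emph{spread} if any two differ by at least $\rho$. A spread vector is not crowded.

Fix any $c_i\in C$ and draw the other types from the prior. Let $\beta_i(c_i)$ and $p_i(c_i)$ be the probabilities that $c$ is crowded and spread, respectively. Every pair of agents contains an opponent $j$ of $i$, whose type is independent of the other member $l$ of the pair. If $|c_j-c_l|<2\delta$ then $|a_j-c_l|\le2\delta$, and if $|c_j-c_l|<\rho$ then $|a_j-c_l|\le2\rho$. A union bound over the fewer than $n^2/2$ pairs gives
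\begin{equation}\label{eq:probs}
\beta_i(c_i)\le\frac{\rho^2}{48n^2},\qquad p_i(c_i)\ge\frac78 .
\end{equation}

\paragraph{The target allocation.}
For $y\in[0,1]$ let $S_y(t)=\bigl(y-\one_{[0,1/2]}(t)\bigr)^2$, and define
\[
x_i(c)=\frac1n+\frac1{2n}\Bigl(\frac1n\sum_{j=1}^nS_{c_j}-S_{c_i}\Bigr).
\]

\begin{lemma}\label{lem:target}
The functions $x_i(c)$ form a fractional allocation, and $x_i(c)\ge1/(2n)$. Moreover:
\begin{enumerate}
\item[(a)] if $d=|c_i-c_j|\ge2\delta$, then $u_i\bigl(x_i(c)-x_j(c)\bigr)\ge d^2/(4n)$;
\item[(b)] for every $c_{-i}$, the value $u_i\bigl(x_i(c_i',c_{-i})\bigr)$ is maximized over $c_i'\in C$ at $c_i'=c_i$.
\end{enumerate}
\end{lemma}

\begin{proof}
The first sentence holds because $0\le S_y\le1$. We have $u_i(S_y)=(y-a_i)^2+a_i(1-a_i)$. This gives (b), since $S_{c_i'}$ has a negative coefficient in $x_i$. For (a), use $|a_i-c_i|\le\delta/2$ to get
\[
2n\,u_i(x_i-x_j)=(c_j-a_i)^2-(c_i-a_i)^2\ge d^2-d\delta\ge d^2/2 .\qedhere
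\]
\end{proof}

The next lemma turns a fractional allocation into a lottery. We state it for any number $m$ of recipients, because we need it again in Section~\ref{sec:free}.

\begin{lemma}\label{lem:round}
Let an interval be divided into finitely many subintervals, called cells, each worth at most $\varepsilon$ to every agent. Let numbers $v_j(I)$ satisfy $\sum_I|v_j(I)-u_j(I)|\le\varepsilon$ for each agent $j$, where $I$ ranges over the cells. Let $z_1,\dots,z_m$ be non-negative step functions that sum to $1$ on the interval, vanish outside it, and have at most $J$ points of discontinuity inside it in total.

Then there is a finite lottery over partitions $(X_1,\dots,X_m)$ of the interval, depending only on the cells, $v$ and $z$, such that $\E\one_{X_l}=z_l$ for all $l$, and every outcome satisfies
\[
|u_j(X_l)-u_j(z_l)|\le(nm+J+1)\varepsilon\qquad\text{for all }j,l.
\]
\end{lemma}

\begin{proof}
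Set aside the at most $J$ cells that have a discontinuity in their interior. On each remaining cell $I$, the function $z_l$ is a constant $z_{Il}$. Consider the polytope of arrays $y\ge0$, indexed by the remaining cells and the recipients, with
\[
\sum_ly_{Il}=1\ \text{ for all }I,\qquad \sum_Iv_j(I)\,y_{Il}=\sum_Iv_j(I)\,z_{Il}\ \text{ for all }j,l .
\]
It contains $(z_{Il})$, so we can draw a random vertex $y$ with mean $(z_{Il})$. A vertex has at most as many positive entries as there are equations. Hence at most $nm$ cells have more than one positive entry.

Give each remaining cell $I$ to $l$ with probability $y_{Il}$. Cut the cells that were set aside at the discontinuities, and give each part to $l$ with probability equal to the value of $z_l$ on it. Then $\E\one_{X_l}=z_l$. In the value of $X_l$ to agent $j$, replacing $z$ by $y$ causes an error of at most $\varepsilon$. The cells with several positive entries add at most $nm\varepsilon$, and those set aside add at most $J\varepsilon$.
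\end{proof}

\paragraph{The distortion caused by $P$.}
The mechanism will open by asking every agent $j$ for $a_j$, and also for $m_j$ if $n=2$. These queries are fixed, so a strategy $\sigma$ of agent $i$ determines his opening answers, and in particular $c_i$. Let $X_i^P(\sigma,u_{-i})$ be the piece he receives if $P$ is run from scratch immediately after the opening. Running $P$ on crowded vectors shifts his expected share away from the target by the function
\[
e_i(\sigma)=\E_{-i}\Bigl[\one\{c\text{ crowded}\}\,\bigl(\one_{X_i^P(\sigma,u_{-i})}-x_i(c)\bigr)\Bigr].
\]
Let $\bar e_i(c_i)$ be the mean of $e_i(u_i)$ under $\mu_i$, conditional on $c_i$. Set it to zero if $c_i$ has probability zero.

We will take $e_i(\sigma)$ away from agent $i$ and hand it to agent $i+1$. This can be done only on spread vectors, and whether $c$ is spread depends on the report of agent $i+1$. His incentives are therefore disturbed in turn. We remove all these disturbances at once by solving a linear system.

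Let $A$ be the square matrix indexed by pairs $(i,y)$ of an agent and a point of $C$, whose only nonzero entries are
\[
A\bigl((i,y),(i-1,y')\bigr)=\E_{-i}\Bigl[\one\{c_{i-1}=y'\}\Bigl(\frac{\one\{(y,c_{-i})\text{ spread}\}}{p_{i-1}(y')}-1\Bigr)\Bigr].
\]
By \eqref{eq:probs}, the absolute values in each row of $A$ sum to at most $\frac18+\frac17<\frac12$. So $H=\sum_{k\ge1}A^k$ exists, and the absolute values in each of its rows sum to at most $1$. Define the functions
\[
h_i(y)=\sum_{(j,y')}H\bigl((i,y),(j,y')\bigr)\,\bar e_j(y').
\]
Then $h=A(\bar e+h)$. Written out, this says that for every $i$ and every $c_i\in C$,
\begin{equation}\label{eq:balance}
\E_{-i}\Bigl[\one\{c\text{ spread}\}\,\frac{\bar e_{i-1}(c_{i-1})+h_{i-1}(c_{i-1})}{p_{i-1}(c_{i-1})}\Bigr]=h_i(c_i)+b_i ,
\end{equation}
where $b_i=\E\bigl[\bar e_{i-1}(c_{i-1})+h_{i-1}(c_{i-1})\bigr]$ does not depend on $c_i$.

\paragraph{The rehearsal.}
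A rehearsal for agent $f$ takes place immediately after the opening. It produces a function $\Delta=\Delta_1+\Delta_2$ as follows.
\begin{enumerate}
\item[(i)] Draw fictitious types $\tilde u_{-f}$ from $\mu_{-f}$, conditional on $\tilde c=(c_f,\tilde c_{-f})$ being crowded. Run $P$, putting the queries for $f$ to the real agent and answering all others from $\tilde u_{-f}$. If $f$ receives $\tilde X_f$, let $\Delta_1=\beta_f(c_f)\bigl(\one_{\tilde X_f}-x_f(\tilde c)\bigr)$.
\item[(ii)] Pick a pair $(j,y)$ with probability $|H((f,c_f),(j,y))|$, and let $s$ be the sign of this entry. Draw an entire fictitious profile from $\mu$, conditional on its rounded vector $\hat c$ being crowded and having $\hat c_j=y$. Run $P$ on it, without any real query. If $j$ receives $\hat X_j$, let $\Delta_2=s\,\beta_j(y)\bigl(\one_{\hat X_j}-x_j(\hat c)\bigr)$.
\end{enumerate}
A term is zero if no pair is picked or if its conditioning event has probability zero. Every distribution on a standard Borel space is an image of the uniform distribution. So for each $(f,c_f)$ we can fix a map that generates all these draws from one number $\xi\in[0,1)$.

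\begin{lemma}\label{lem:rehearsal}
For every $\xi$ and all consistent answers, $|\Delta|\le\rho^2/(24n^2)$, and $\Delta$ is a step function with at most $2Q$ discontinuities other than $1/2$. If $\xi$ is uniform and agent $f$ follows $\sigma$, then $\E\Delta=e_f(\sigma)+h_f(c_f)$.
\end{lemma}

\begin{proof}
The first sentence follows from \eqref{eq:probs} and the definition of $Q$. Against $\tilde u_{-f}$, agent $f$ receives the same queries as in a real run of $P$ against opponents of those types. Hence $\tilde X_f=X_f^P(\sigma,\tilde u_{-f})$. The factor $\beta_f(c_f)$ undoes the conditioning, so $\E\Delta_1=e_f(\sigma)$. In the same way, given the pair $(j,y)$, the mean of $\Delta_2$ is $s\,\bar e_j(y)$. Therefore $\E\Delta_2=h_f(c_f)$.
\end{proof}

\paragraph{The mechanism.}
We use a standard fact. Suppose that the conditional distribution of a real variable $Y$ given $D$ is almost surely atomless, with distribution function $F(\cdot\mid D)$. Then $F(Y\mid D)$ is uniform and independent of $D$. We call it the \emph{uniform transform of $Y$ given $D$}. We always fix a version of $F$ that is defined everywhere, so the transform can also be computed from answers of probability zero.

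Let $W_j=c_j$ if $n\ge3$, and $W_j=(c_j,m_j)$ if $n=2$. Take the uniform transform of $a_j$ given $W_j$, under $\mu_j$. By splitting its digits, obtain a triple $(r_j,\xi_j,\zeta_j)$. Since the prior is continuous, this triple is uniform on $\mathbb Z_n\times[0,1)^2$ and independent of $W_j$. Finally, put
\[
\varepsilon=\frac{\delta^2}{4n(n^2+2Q+2)},\qquad L=\lceil2/\varepsilon\rceil .
\]
The rehearsal mechanism has five steps.
\begin{enumerate}
\item Ask the opening queries. Compute $c$, $f=\sum_jr_j \bmod n$ and $\xi=\sum_j\xi_j\bmod1$.
\item If $c$ is crowded, run $P$ and return its allocation.
\item Otherwise set $z=x(c)$. If $c$ is spread, hold a rehearsal for $f$ using $\xi$. Then subtract $n\Delta/p_f(c_f)$ from $z_f$ and add it to $z_{f+1}$.
\item Ask each agent $j$ the queries $\cut(j;0,k/L)$ for $k=1,\dots,L-1$. His answers divide the cake into $L$ intervals of positive length. In the interior of each, take the first rational point in a fixed enumeration, and call the resulting set $R_j$. Let $\Gamma$ be the partition of the cake into cells by $\bigcup_jR_j$. Ask every agent to evaluate every cell. Let $v_j$ be the list of agent $j$'s answers, rounded down to multiples of $\varepsilon/|\Gamma|$.
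\item For a fixed partition $\Gamma$, regard $D_j^\Gamma=(W_j,r_j,\xi_j,R_j,v_j)$ as a function of agent $j$'s type. Let $\eta_j$ be the uniform transform of $\zeta_j$ given $D_j^\Gamma$, under $\mu_j$. Form the lottery of Lemma~\ref{lem:round} for $\Gamma$, $v$ and $z$. Divide $[0,1)$ into intervals whose lengths are the probabilities of its outcomes, and return the outcome whose interval contains $\eta=\sum_j\eta_j\bmod1$.
\end{enumerate}

\begin{lemma}\label{lem:fair}
The mechanism is bounded and envy-free on every profile.
\end{lemma}

\begin{proof}
It uses $O(Q+n^2L)$ queries and cuts. If $c$ is crowded, the output is that of $P$. If $c$ is neither crowded nor spread, Lemma~\ref{lem:target}(a) gives $u_i(z_i-z_j)\ge\delta^2/n$ for all $i\ne j$.

If $c$ is spread, Step 3 changes each function by at most $\frac{8n}7\cdot\frac{\rho^2}{24n^2}\le\frac{\rho^2}{16n}$ at every point. So $z$ is still non-negative, and
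\[
u_i(z_i-z_j)\ge\frac{\rho^2}{4n}-\frac{\rho^2}{8n}\ge\frac{\delta^2}{2n}.
\]

Each cell of $\Gamma$ meets at most two of agent $j$'s $L$ intervals, so it is worth at most $2/L\le\varepsilon$ to him. Lemma~\ref{lem:round} applies with $m=n$ and $J=2Q+1$. In every outcome, each value $u_i(X_j)$ is within $\delta^2/(4n)$ of $u_i(z_j)$. Hence there is no envy, whatever the value of $\eta$.
\end{proof}

We turn to incentives. Fix an agent $i$, his true type $u$ and a strategy $\sigma$. For each possible value $k$ of $f$, choose a \emph{witness} $j$ as follows. If $n\ge3$, let $j$ be any agent other than $i$ and $k$. If $n=2$, let $j$ be the opponent of $i$. In both cases the witness is truthful, and
\begin{equation}\label{eq:witness}
\text{a rehearsal for $k$ depends on $u_j$ only through $\xi$ and $W_j$.}
\end{equation}
For $n\ge3$ this is because the witness takes no part in the rehearsal. For $n=2$ it is because $P$ asks only for halving points.

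\begin{lemma}\label{lem:seed}
Let $X$ be the output. Then
\[
\E_{-i}\bigl[\one\{c\text{ not crowded}\}\,u(X_i)\bigr]=\E_{-i}\bigl[\one\{c\text{ not crowded}\}\,u(z_i)\bigr].
\]
\end{lemma}

\begin{proof}
There are countably many possible pairs $(k,\Gamma)$. Fix one, let $j$ be the witness for $k$, and condition on the types of the other opponents. Let $G$ be the event that $c$ is not crowded, $f=k$, and Step 4 produces $\Gamma$. It suffices to prove the identity on $G$.

By \eqref{eq:witness}, the event $G$ is determined by $D_j^\Gamma$. On $G$, so are all the queries put to the agents other than $j$, and hence their answers. Thus $D_j^\Gamma$ also determines $z$, the lottery, and $\eta_l$ for every $l\ne j$.

Given $(W_j,r_j,\xi_j)$, the variable $\zeta_j$ is uniform. The remaining components $(R_j,v_j)$ of $D_j^\Gamma$ take countably many values. So the distribution of $\zeta_j$ given $D_j^\Gamma$ is almost surely absolutely continuous. It follows that $\eta_j$ is uniform and independent of $D_j^\Gamma$. On $G$, therefore, $\eta$ is uniform given $D_j^\Gamma$. The output is then distributed according to the lottery, under which $\E u(X_i)=u(z_i)$.
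\end{proof}

\begin{lemma}\label{lem:interim}
$\E_{-i}\,u(X_i)=\E_{-i}\,u\bigl(x_i(c)\bigr)+u(b_i)$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:seed} and the definition of $e_i$,
\begin{equation}\label{eq:split}
\E_{-i}\,u(X_i)=\E_{-i}\,u\bigl(x_i(c)\bigr)+u\bigl(e_i(\sigma)\bigr)-T_i+T_{i-1},
\end{equation}
where
\[
T_k=\E_{-i}\Bigl[\one\{c\text{ spread},\ f=k\}\,\frac{n\,u(\Delta)}{p_k(c_k)}\Bigr].
\]
Let $j$ be the witness for $k$. Condition on $W_j$ and on the types of the other opponents. This fixes $c$. The pair $(r_j,\xi_j)$ remains uniform, and so $(f,\xi)$ is uniform on $\mathbb Z_n\times[0,1)$. By \eqref{eq:witness} and Lemma~\ref{lem:rehearsal},
\[
T_k=\E_{-i}\Bigl[\one\{c\text{ spread}\}\,\frac{u\bigl(e_k(\sigma_k)+h_k(c_k)\bigr)}{p_k(c_k)}\Bigr],
\]
where $\sigma_i=\sigma$, and $\sigma_k=u_k$ for $k\ne i$.

For $k=i$, the fraction is constant and the event has probability $p_i(c_i)$. Hence $T_i=u(e_i(\sigma))+u(h_i(c_i))$. For $k=i-1$, independence of the types lets us replace $e_k(u_k)$ by its conditional mean $\bar e_k(c_k)$. Then \eqref{eq:balance} gives $T_{i-1}=u(h_i(c_i))+u(b_i)$. Substituting into \eqref{eq:split} proves the lemma.
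\end{proof}

The term $u(b_i)$ does not depend on $\sigma$. By Lemma~\ref{lem:target}(b), truth-telling maximizes the other term. So the mechanism is BIC.

Finally, if the densities of the $a_j$ are at most $\Lambda$, then $\omega(r)\le2\Lambda r$. In \eqref{eq:scales} we can take $\rho=1/(16\Lambda n^2)$ and $1/\delta=\lceil96\Lambda n^4/\rho^2\rceil$. With $Q=O(n^7\log n)$, the bound $O(Q+n^2L)$ is polynomial in $n$ and $\Lambda$. This completes the proof of Theorem~\ref{thm:main}. \qed

\section{Prior-free mechanisms}\label{sec:free}

The rehearsal mechanism needs the prior in order to draw fictitious opponents and to compute uniform transforms. If the types are identically distributed, there is a source of randomness that needs no such knowledge: an agent does not know which of his opponents has which type. This is the principle behind von Neumann's method of obtaining fair bits from a biased coin \citep{vn51}.

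Throughout this section all types are hungry, and answers must be consistent with a hungry type. We assume that $n=4$ or $n\ge6$, and set
\[
K=(n-1)!,\qquad q=\begin{cases}1/2&\text{if $n$ is composite,}\\ 1/n&\text{if $n$ is prime.}\end{cases}
\]
As in leftmost leaves, we begin by asking every agent for one cut, here $\cut(i;0,q)$. Suppose the cuts are distinct, say $g_1<\dots<g_n$. The agent who cut at $g_r$ has \emph{rank} $r$. In Lemmas~\ref{lem:prices} and~\ref{lem:list} we index agents by rank.

Seat the agents around a table in the order of their names, and record the circular sequence of their ranks up to rotation. We call it the \emph{necklace}. There are $K$ necklaces.

\begin{lemma}\label{lem:necklace}
Fix an agent and his rank. If the other ranks are assigned to his opponents uniformly at random, then the necklace is uniformly distributed.
\end{lemma}

\begin{proof}
Each necklace has exactly one rotation that places the given rank at the given seat.
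\end{proof}

The necklace thus acts as a fair $K$-sided die for all agents at once. It can produce only probabilities that are multiples of $1/K$, so we need a truthful rule that takes only such values. We let each middle agent set a price at which those on his two sides trade. Using a non-trading agent to set the price is an idea from auction design \citep{gl79,mcafee92}.

Let $\varphi_g=\one_{[0,g]}-q$. The agent of rank $r$ values $\varphi_{g_k}$ positively if $r<k$, at zero if $r=k$, and negatively if $r>k$. For $2\le k\le n-1$ put
\[
s^k_r=\begin{cases}n-k&r<k,\\0&r=k,\\-(k-1)&r>k,\end{cases}
\qquad\text{and let}\qquad
\tau_r=\sum_{k=2}^{n-1}s^k_r\,\varphi_{g_k}.
\]
Then $\sum_rs^k_r=0$, and $\sum_k|s^k_r|=\binom{n-r}2+\binom{r-1}2\le\binom{n-1}2$. Define
\[
x_r=\frac1n+\begin{cases}\tau_r/6&\text{if }n=4,\\ 2\tau_r/K&\text{if $n\ge6$ is composite,}\\ (n\tau_r+y_r)/K&\text{if $n$ is prime,}\end{cases}
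\]
where
\[
y_r=n\,\one\{r=1\}\,\varphi_{g_2}-\varphi_{g_2}-\one\{r\le2\}\,\one_{(g_2,g_3]} .
\]
For prime $n$, the number $1/n$ is not a multiple of $1/K$, and the term $y_r$ corrects this. It is a second-price sale combined with the rebate of \citet{bailey97} and \citet{cavallo06}.

\begin{lemma}\label{lem:prices}
The functions $x_r$ have the following properties.
\begin{enumerate}
\item[(a)] Their values are non-negative multiples of $1/K$. Their sum is $1$ if $n$ is composite, and $1-\frac2K\one_{(g_2,g_3]}$ if $n$ is prime. Both $x_1$ and $x_2$ are positive on $[0,g_2]$, and both $x_{n-1}$ and $x_n$ are positive on $(g_{n-1},1]$.
\item[(b)] For $r\ne r'$ we have $u_r(x_r)>u_r(x_{r'})$, except for $(r,r')=(2,1)$ and $(r,r')=(n-1,n)$, where equality holds. Also $u_r(x_r)>1/n$.
\item[(c)] Fix distinct cuts for an agent's opponents, all different from his true cut. Among the reports that avoid a tie, the true cut maximizes his value of the function he receives.
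\end{enumerate}
\end{lemma}

\begin{proof}
(a) For $n=4$, the vector $6(x_1,\dots,x_4)$ equals $(3,2,1,0)$, $(1,2,2,1)$ and $(0,1,2,3)$ on the three intervals determined by $g_2$ and $g_3$.

A composite $n\ge6$ divides $K$, and $2\varphi_g=\pm1$. So $Kx_r$ is an integer, and it is at least $K/n-\binom{n-1}2>0$.

For prime $n$, the function $n\varphi_g$ is integer-valued. So is $K/n-\varphi_g=(K+1)/n-\one_{[0,g]}$, by Wilson's theorem. Hence $Kx_r$ is an integer. It is at least $K/n-(n-1)\binom{n-1}2-2$, which is positive for $n\ge7$. The sums follow from $\sum_r\tau_r=0$ and $\sum_ry_r=-2\cdot\one_{(g_2,g_3]}$.

(b) Each term $(s^k_r-s^k_{r'})\,u_r(\varphi_{g_k})$ of $u_r(\tau_r-\tau_{r'})$ is non-negative. It is positive exactly when $k\ne r$ and $k$ lies weakly between $r$ and $r'$. Such a $k$ exists in $\{2,\dots,n-1\}$ for all pairs but the two listed. Likewise each term $s^k_r\,u_r(\varphi_{g_k})$ of $u_r(\tau_r)$ is non-negative, and is positive for $k\ne r$. This settles composite $n$.

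Let $n$ be prime. Then $u_r(y_r-y_{r'})$ is zero for the two listed pairs, and is non-negative unless $r\le2<r'$. Also $u_r(y_r)>0$ unless $r\le2$. In these remaining cases both quantities are at least $-u_r(\varphi_{g_3})$. This loss is strictly outweighed by the term $k=3$, which contributes at least $n(n-3)\,u_r(\varphi_{g_3})>0$ to $n\,u_r(\tau_r-\tau_{r'})$ and to $n\,u_r(\tau_r)$.

(c) Let the opponents' cuts be $o_1<\dots<o_{n-1}$. The $k$-th term of the agent's $\tau$ is $(n-k)\varphi_{o_{k-1}}$ if he reports below $o_{k-1}$. It is $-(k-1)\varphi_{o_k}$ if he reports above $o_k$, and zero otherwise. The first function has positive value exactly when his true cut is below $o_{k-1}$, and the second exactly when it is above $o_k$. So the truth selects the best of the three, for every $k$.

His $y$ equals $-\varphi_{o_2}$, plus $n\varphi_{o_1}$ if he reports below $o_1$. Again the truth selects the better option.
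\end{proof}

The two equalities in (b) leave no room for rounding errors, so they must be reproduced exactly.

\begin{lemma}\label{lem:list}
With finitely many queries, addressed to the agents by rank, one can find envy-free and proportional allocations $X^\ell$, $\ell\in\mathbb Z_K$, such that $\frac1K\sum_\ell\one_{X^\ell_r}=x_r$ for every $r$. If $n$ is composite, they discard no cake. If $n$ is prime, each discards cake worth at most $3/K$ to every agent.
\end{lemma}

\begin{proof}
The points $g_2,\dots,g_{n-1}$ divide the cake into $n-1$ \emph{regions}, on each of which $x$ is constant. Ask all agents to evaluate all regions. This reveals the size of every strict inequality in Lemma~\ref{lem:prices}(b). Let $\varepsilon>0$ be small, to be fixed below.

Ask every agent to cut each region into intervals of sufficiently small value, and ask everyone to evaluate the resulting cells. Lemma~\ref{lem:round}, with $m=K$ and $z_l=1/K$, then splits each region into $K$ \emph{parts}. Every agent values each part within $\varepsilon$ of $1/K$ of the region. Index the parts of each region by $\mathbb Z_K$.

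For each region, write a cyclic list of $K$ labels: rank $1$ repeated $Kx_1$ times, then rank $2$ repeated $Kx_2$ times, and so on. Any remaining places are labelled ``discard''. In $X^\ell$, part $p$ receives the label in position $p+\ell$. The average of these allocations is $x$. Every agent's value for $X^\ell_r$ is within $nK\varepsilon$ of his value for $x_r$, and his value for the discarded cake is at most $2/K+2\varepsilon$.

We now make rank 2 exactly indifferent between $X^\ell_2$ and $X^\ell_1$, for every $\ell$. Let $d_\ell=u_2(X^\ell_2)-u_2(X^\ell_1)$. By Lemma~\ref{lem:prices}(b), $\sum_\ell d_\ell=0$ and $|d_\ell|\le2nK\varepsilon$. So there are numbers $t_\ell\in[0,nK^2\varepsilon]$ with
\[
d_\ell+2t_\ell-2t_{\ell-1}=0\qquad\text{for all }\ell\in\mathbb Z_K .
\]
In the list for the region $[0,g_2]$, the last label $1$ is followed by a label $2$. Hence, for each $\ell$, some part $Z_\ell$ of this region goes to rank 1 in $X^\ell$ and to rank 2 in $X^{\ell+1}$. These parts are distinct, and $u_2(Z_\ell)\ge q/K-\varepsilon$.

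Let $B=\lfloor(q/K-\varepsilon)/(nK^2\varepsilon)\rfloor$. Ask rank 2 to cut $B$ disjoint pieces of value $t_\ell$ out of $Z_\ell$, and ask everyone to evaluate them. Let $E_\ell$ be the piece with the smallest sum of values. It is worth at most $n/B$ to every agent. Give $E_\ell$ to rank 2 in $X^\ell$, and to rank 1 in $X^{\ell+1}$. This preserves the average of the allocations and makes every $d_\ell$ zero.

Do the same for ranks $n-1$ and $n$ in the region $(g_{n-1},1]$, which rank $n-1$ values at $1-q\ge q$. This makes rank $n-1$ exactly indifferent between $X^\ell_{n-1}$ and $X^\ell_n$. Since $n\ge4$, it does not change the pieces of ranks 1 and 2.

Every value of a piece $X^\ell_r$ is now within $nK\varepsilon+2n/B$ of the corresponding value of $x_r$. This bound depends only on $n$ and $\varepsilon$, and tends to zero with $\varepsilon$. Fix $\varepsilon\le1/(2K)$ so small that all strict inequalities of Lemma~\ref{lem:prices}(b) survive. Then every $X^\ell$ is envy-free and proportional.
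\end{proof}

The \textbf{necklace mechanism} asks every agent for $\cut(i;0,q)$. If two cuts coincide, it runs $P$. Otherwise it constructs the allocations of Lemma~\ref{lem:list}. It returns $X^\ell$, where $\ell$ is the number of the necklace in a fixed enumeration.

\begin{theorem}\label{thm:free}
Let $n=4$ or $n\ge6$, and let all types be hungry. The necklace mechanism is deterministic, finite, envy-free and proportional, and it does not depend on a prior. It is BIC for every prior under which the types are independent and identically distributed and $\cut(i;0,q)$ has an atomless distribution. It allocates the whole cake if $n$ is composite. If $n$ is prime, it discards cake worth at most $3/(n-1)!$ to each agent.
\end{theorem}

\begin{proof}
Only incentive compatibility remains to be shown. Fix an agent, his true type $u$ and a strategy. His first answer is a fixed point of the cake, so almost surely no two cuts coincide, and no opponent's cut equals his true cut.

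Condition on the unordered set of his opponents' types. This fixes his rank $r$. All later queries are addressed by rank, so it also fixes the queries he receives, his answers, and the allocations $X^\ell$. The assignment of these types to the opponents' names is still uniform. By Lemma~\ref{lem:necklace}, so is $\ell$. His conditional expected utility is therefore $\frac1K\sum_\ell u(X^\ell_r)=u(x_r)$. By Lemma~\ref{lem:prices}(c), truth-telling maximizes it.
\end{proof}

The proof needs only that the agent regards his opponents as exchangeable and gives probability zero to ties. Agents may therefore hold different beliefs. The proof also remains valid if all answers are published after the first round, as long as they are listed by rank and not by name.

\section{Conclusion}

Under continuous independent priors and private questioning, a deterministic mechanism can divide the whole cake without envy, with a bounded number of queries, while making truth-telling optimal for every type. For identically distributed hungry agents with continuously distributed first cuts, and $n=4$ or $n\ge6$, a finite mechanism achieves the same incentives without knowing the prior, at the cost of a small waste when $n$ is prime.

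These are possibility results. Both mechanisms use exact real answers and return disconnected pieces. We make no claim about their obvious manipulability, which is a separate property.

Several questions remain open. We do not know whether Theorem~\ref{thm:main} holds for priors with atoms, for correlated types, or when every answer is announced together with its author's name. We also do not know whether Theorem~\ref{thm:free} holds for $n\in\{2,3,5\}$, or whether the waste for prime $n$ is necessary.

\end{document}
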